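\documentclass[pra,onecolumn,showkeys]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sR}{\mathsf{R}}

\begin{document}

\title{Optimal information trade-offs for the pure-loss bosonic channel at every transmissivity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{trade-off coding, quantum Shannon theory, bosonic channels, entropy inequalities}

\begin{abstract}
A pure-loss bosonic channel can carry bits and qubits while it generates or consumes entanglement. Wilde, Hayden, and Guha found an achievable region for the three net rates under a mean photon-number constraint. They proved it optimal for transmissivity $\eta\geq 1/2$, assuming a minimum output entropy conjecture. The recent proof of the entropy photon-number inequality removes the assumption. It does not remove the restriction on $\eta$, which excludes every link with more than 3~dB of loss. In this letter, we prove that their region is the capacity region, in the usual vanishing-error sense, for every $0<\eta\leq1$ and every finite photon budget. The converse rests on a new sharp inequality. It compares the entropy increments of an attenuated finite-energy multimode state over two intervals of transmissivity, the lower of which has midpoint at most $1/2$. Our proof is direct and does not use the entropy photon-number inequality. As a special case, we obtain the quantum capacity with limited entanglement assistance for all $\eta<1/2$.
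\end{abstract}

\maketitle

A capacity theorem has two halves: a coding scheme, and a converse showing that no scheme does better. For free-space and fiber-optic links, the converse must cover every quantum state of light that a sender could prepare, including states entangled across many channel uses. The basic model of such a link is the pure-loss bosonic channel, and its capacities for individual tasks are well understood~\cite{GGLMSY04,HW01,WPG07}.

A link may also serve several tasks at once. Devetak and Shor studied the joint transmission of bits and qubits~\cite{DS05}, and Shor studied classical communication with a limited supply of entanglement~\cite{S04}. Hsieh and Wilde placed these problems in a single three-dimensional rate region, given in general by a multi-letter formula~\cite{HW10,WH12a}. For the pure-loss channel, Wilde, Hayden, and Guha showed that Gaussian trade-off codes achieve a simple region that greatly improves on time-sharing~\cite{WHG12a,WHG12b}. Their converse had two hypotheses: the minimum output entropy conjecture of Ref.~\cite{GSE07}, and transmissivity $\eta\geq1/2$.

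Later work has dealt with the first hypothesis. De Palma, Trevisan, and Giovannetti proved the conjecture for one mode~\cite{DTG17}, and De Palma obtained unconditional outer bounds on the region for $\eta\geq1/2$~\cite{DP19}. A 2026 preprint by OpenAI~\cite{OAI26} proves the entropy photon-number inequality~\cite{GES07}, and with it the multimode conjecture for attenuators. Beigi and Mehrabi obtained the conjecture for additive noise and for some thermal attenuators by another route~\cite{BM26}. The region is therefore settled for $\eta\geq1/2$. To our knowledge, it has remained open for $\eta<1/2$, the regime of long fibers and far-field links. There the conjecture bounds one of the relevant entropies from the wrong side.

In this letter, we determine the capacity region of the pure-loss channel for every transmissivity and every finite photon budget. The region of Ref.~\cite{WHG12a} is optimal throughout. The main step is an entropy inequality that supplies the missing bound and has the pure-loss minimum output entropy inequality as a special case. We state it below, derive the capacity results from it, and prove it in the Appendix.

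\medskip
\textit{The trade-off among bits, qubits, and ebits}---A pure-loss channel of transmissivity $t$ maps a mode $\hat a$ to $\sqrt t\,\hat a+\sqrt{1-t}\,\hat e$, with $\hat e$ in the vacuum state. We write $\cN_t$ for this channel acting on each of $n$ modes, and $\hat N=\sum_j\hat a_j^\dagger\hat a_j$ for the total photon number. We have $\cN_t\cN_{t'}=\cN_{tt'}$, and $\cN_{1-t}$ is complementary to $\cN_t$. Let $H$ denote the von Neumann entropy. The thermal state $\tau_y$ with mean photon number $y$ has entropy $g(y)=(y+1)\log(y+1)-y\log y$. Logarithms are to base two outside the Appendix.

We use the communication model of Refs.~\cite{WH12a,WHG12a}. A protocol makes $n$ uses of a channel of transmissivity $\eta$. The mean photon number of its input, averaged over messages, is at most $nN_S$. It may consume and generate noiseless forward classical communication, noiseless forward quantum communication, and entanglement. The respective net rates are $C$, $Q$, and $E$, with consumption counted as negative. The capacity region is the closure of the set of triples attainable with an error that vanishes as $n\to\infty$.

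\begin{theorem}\label{thm:main}
Let $0<\eta\leq1$ and $0<N_S<\infty$. The capacity region of the pure-loss channel consists of the triples $(C,Q,E)$ that satisfy, for some $\lambda\in[0,1]$,
\begin{align}
C+2Q&\leq g(\eta N_S)+g(\lambda N_S)-g((1-\eta)\lambda N_S),\nonumber\\
Q+E&\leq g(\eta\lambda N_S)-g((1-\eta)\lambda N_S),\label{eq:region}\\
C+Q+E&\leq g(\eta N_S)-g((1-\eta)\lambda N_S).\nonumber
\end{align}
\end{theorem}

We take two facts from earlier work. First, the region~\eqref{eq:region} is achievable for every $\eta$~\cite[Theorem~3]{WHG12b}. Second, there is a multi-letter converse~\cite{WH12a}, which applies to bosonic channels~\cite[Sec.~II]{WHG12b}. To state it, consider an ensemble $\{p_x,\rho_x\}$ of $n$-mode states with $\sum_xp_x\Tr[\hat N\rho_x]\leq nN_S$, and put
\begin{equation}
h(t)=\frac1n\sum_xp_xH(\cN_t(\rho_x)).\label{eq:h}
\end{equation}
Every achievable triple lies in the closure of the union, over $n$ and over such ensembles, of the regions
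\begin{align}
C+2Q&\leq g(\eta N_S)+h(1)-h(1-\eta),\nonumber\\
Q+E&\leq h(\eta)-h(1-\eta),\label{eq:multi}\\
C+Q+E&\leq g(\eta N_S)-h(1-\eta).\nonumber
\end{align}
Here we have bounded the entropy of the average output by its thermal value $ng(\eta N_S)$.

The second line of~\eqref{eq:multi} is the obstacle when $\eta<1/2$. The receiver then holds an attenuated version of the environment's state. The minimum output entropy inequality gives a \emph{lower} bound on $h(\eta)$ in terms of $h(1-\eta)$, whereas the converse needs an \emph{upper} bound. Indeed, at fixed $h(1-\eta)$, thermal states are the worst inputs for the second line. We must show that an input that gains there pays for it in the first line.

\medskip
\textit{An inequality for entropy increments}---For $y>0$, define
\begin{equation}
\ell_y(t)=t\log\Big(1+\frac1{ty}\Big),\qquad \ell_y(0)=0 .
\end{equation}
This function is the derivative of $g(ty)$ with respect to $y$. It is continuous and strictly increasing in $t$.

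\begin{theorem}\label{thm:inc}
Let $\rho$ be an $n$-mode state with finite mean photon number, let $y>0$, and put $\Delta(t)=ng(ty)-H(\cN_t(\rho))$. If $0\leq t_1<t_2\leq t_3<t_4\leq1$ and $t_1+t_2\leq1$, then
\begin{equation}
\frac{\Delta(t_2)-\Delta(t_1)}{\ell_y(t_2)-\ell_y(t_1)}\leq\frac{\Delta(t_4)-\Delta(t_3)}{\ell_y(t_4)-\ell_y(t_3)}.\label{eq:inc}
\end{equation}
\end{theorem}

In particular, if the entropy of $\cN_t(\rho)$ grows at least as much as the thermal entropy $ng(ty)$ over $[t_3,t_4]$, then it also does so over $[t_1,t_2]$. The state $\tau_y^{\otimes n}$ and its displacements attain equality.

The choice $(t_1,t_2,t_3,t_4)=(0,t,t,1)$ recovers the minimum output entropy inequality, which says that $\Delta(1)=0$ implies $\Delta(t)\leq0$. The choice that we need in addition is $(\eta,1-\eta,1-\eta,1)$.

We also use an elementary identity. The relative entropy $D(t)=D(\cN_t(\rho)\Vert\tau_{ty}^{\otimes n})$ satisfies
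\begin{equation}
D(t)=\Delta(t)+\big(\Tr[\hat N\rho]-ny\big)\,\ell_y(t),\label{eq:D}
\end{equation}
and it is nondecreasing in $t$ by data processing.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The union of the regions~\eqref{eq:region} is closed, because $\lambda$ ranges over a compact set. It therefore suffices to find, for each ensemble, a number $y=\lambda N_S\in[0,N_S]$ such that
\begin{align}
h(1)-h(1-\eta)&\leq g(y)-g((1-\eta)y),\label{eq:I}\\
h(\eta)-h(1-\eta)&\leq g(\eta y)-g((1-\eta)y),\label{eq:II}\\
h(1-\eta)&\geq g((1-\eta)y).\label{eq:III}
\end{align}
Put $\bar\Delta_y(t)=g(ty)-h(t)$, so that $\bar\Delta_y(0)=0$. Every state in the ensemble has finite energy, and~\eqref{eq:inc} is linear in $\Delta$. Hence~\eqref{eq:inc} holds for $\bar\Delta_y$ whenever $y>0$. Averaging~\eqref{eq:D} at $y=N_S$ and using the photon budget also gives
\begin{equation}
h(t')-h(t)\leq g(t'N_S)-g(tN_S)\qquad(0\leq t\leq t'\leq1).\label{eq:energy}
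\end{equation}

Suppose that $\eta<1/2$. If $h(1)\leq h(1-\eta)$, take $y=0$. Then~\eqref{eq:I} and~\eqref{eq:III} are immediate. Inequality~\eqref{eq:II} holds because an antidegradable channel has nonpositive coherent information.

If instead $h(1)>h(1-\eta)$, then~\eqref{eq:energy} and the intermediate value theorem give $y\in(0,N_S]$ with equality in~\eqref{eq:I}. For this $y$, the right-hand side of~\eqref{eq:inc} vanishes on $[t_3,t_4]=[1-\eta,1]$. Taking $[t_1,t_2]=[\eta,1-\eta]$ gives $\bar\Delta_y(1-\eta)\leq\bar\Delta_y(\eta)$, which is~\eqref{eq:II}. Taking $[t_1,t_2]=[0,1-\eta]$ gives~\eqref{eq:III}.

Suppose next that $1/2\leq\eta<1$. By~\eqref{eq:energy}, some $y\in[0,N_S]$ gives equality in~\eqref{eq:III}. For $y'>y$ we have $\bar\Delta_{y'}(1-\eta)>0$. Applying~\eqref{eq:inc} to $(0,1-\eta,1-\eta,t)$ shows that $\bar\Delta_{y'}(t)\geq\bar\Delta_{y'}(1-\eta)$ for all $t\in[1-\eta,1]$. Let $y'\downarrow y$. The choices $t=1$ and $t=\eta$ give~\eqref{eq:I} and~\eqref{eq:II}.

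Finally, for $\eta=1$ we take $y=N_S$ and use~\eqref{eq:energy}.
\end{proof}

\medskip
\textit{A rule for spending entanglement}---When $\eta<1/2$, the channel cannot carry qubits without assistance. Let $Q(e)$ be the largest qubit rate when entanglement is consumed at net rate $e\geq0$ and the net classical rate is zero. Reference~\cite{WHG12b} analyzed the optimality of this trade-off for $\eta\geq1/2$. For the remaining range, define
\begin{equation}
Q_y=\tfrac12\big[g(\eta N_S)+g(y)-g((1-\eta)y)\big],\qquad K_y=g((1-\eta)y)-g(\eta y).
\end{equation}

\begin{corollary}
Let $0<\eta<1/2$ and $0<N_S<\infty$. Then $Q(e)=e$ for $e\leq Q_0=\frac12g(\eta N_S)$. Beyond this point,
\begin{equation}
Q(Q_y+K_y)=Q_y\qquad(0\leq y\leq N_S),
\end{equation}
and $Q(e)=Q_{N_S}$ for all larger $e$. For $e\geq Q_0$, the slope of $Q(e)$ is at most $\eta/(2-3\eta)$.
\end{corollary}

\begin{proof}
At $C=0$, the third line of~\eqref{eq:region} follows from the second. Thus $Q(e)=\max_{0\leq y\leq N_S}\min\{Q_y,e-K_y\}$. Both $Q_y$ and $K_y$ are continuous and strictly increasing in $y$, because $\ell_y(t)$ is strictly increasing in $t$. This gives the formulas.

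Since $g(ty)\sim ty\log(1/y)$ as $y\to0$, the right derivative of $Q(e)$ at $Q_0$ is
\[
\frac{\eta/2}{\eta/2+1-2\eta}=\frac{\eta}{2-3\eta}.
\]
Time-sharing makes $Q(e)$ concave, so the slope never exceeds this value afterwards.
\end{proof}

The first $\frac12g(\eta N_S)$ ebits are thus best spent on teleportation, at one qubit each. \textit{After that, no code gains more than $\eta/(2-3\eta)$ qubits per additional ebit.} For example, at $\eta=1/4$ and $N_S=200$, teleportation reaches about $3.55$ qubits per channel use. The maximum of about $3.76$ qubits requires about $5.33$ ebits.

\medskip
\textit{The trade-off among public bits, private bits, and key}---Reference~\cite{WHG12a} also considers the net rates $R$, $P$, and $S$ of public communication, private communication, and secret key. It shows that the union over $\lambda\in[0,1]$ of the regions
\begin{align}
R+P&\leq g(\eta N_S),\nonumber\\
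P+S&\leq g(\eta\lambda N_S)-g((1-\eta)\lambda N_S),\label{eq:private}\\
R+P+S&\leq g(\eta N_S)-g((1-\eta)\lambda N_S)\nonumber
\end{align}
is achievable. This union is also the capacity region for all $0<\eta\leq1$ and $0<N_S<\infty$. We include the argument for completeness, although it needs nothing beyond the minimum output entropy inequality.

Write $B$ for the receiver's modes and $F$ for the environment's. The multi-letter converse~\cite{WH12b,WHG12b} bounds $n$ times the three rate sums, respectively, by
\[
I(XV;B),\qquad I(V;B|X)-I(V;F|X),\qquad I(XV;B)-I(V;F|X).
\]
Here $X$ and $V$ are classical labels of an input ensemble that meets the photon budget. We always have $I(XV;B)\leq ng(\eta N_S)$.

If $\eta\leq1/2$, data processing gives $I(V;B|X)\leq I(V;F|X)$, and~\eqref{eq:private} holds with $\lambda=0$. If $\eta\geq1/2$, degradability gives $H(B|XV)\geq H(F|XV)$. The last two bounds are then at most $n[h(\eta)-h(1-\eta)]$ and $n[g(\eta N_S)-h(1-\eta)]$, where $h$ refers to the ensemble labeled by $X$. Inequalities~\eqref{eq:II} and~\eqref{eq:III} complete the proof.

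\medskip
\textit{Discussion}---Theorem~\ref{thm:inc} is a quantum counterpart, in integrated form, of the single-crossing property of estimation error in classical Gaussian noise~\cite{GWSV11}. Lupu-Gladstein \textit{et al.}\ proved that the entropy of an attenuated state is concave in the transmissivity~\cite{LHHG24}. Concavity compares entropy increments with those of a straight line. On the intervals it covers, Theorem~\ref{thm:inc} compares them with those of every thermal state.

Our proof starts, as does that of the quantum entropy power inequality~\cite{KS14}, by writing an entropy derivative as a Fisher information. We resolve this quantity into a one-parameter family of monotone metrics, using the integral representation familiar from Refs.~\cite{P96,LR99}. The covariance of the annihilation operators under loss plays the same role as the intertwining relations of Ref.~\cite{CM17}. Comparisons between quantum metrics also enter, as we understand it, the proof in Ref.~\cite{OAI26}.

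Data processing compares each metric only with itself at another transmissivity, and this is too weak for~\eqref{eq:inc}. The new step compares \emph{different} metrics, using the fact that observables on the two outputs of a beamsplitter commute. For $t\leq1/2$, both outputs can reproduce the state at transmissivity $t$, and we get a comparison for each such $t$ separately. For $t>1/2$, we instead pair $t$ with $1-t$ and show that any excess at the first is offset at the second. This pairing is the source of the hypothesis $t_1+t_2\leq1$. The intervals that occur in the capacity problem satisfy it.

\medskip
\textit{Conclusion}---Gaussian trade-off codes attain the whole capacity region of the pure-loss bosonic channel under a mean photon-number constraint, however large the loss. Our converse concerns vanishing error, a vacuum environment, and modes of equal transmissivity. It would be interesting to treat thermal noise and unequal transmissivities, and to learn whether Theorem~\ref{thm:inc} remains true when $t_1+t_2>1$.

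\appendix
\section{Proof of Theorem~\ref{thm:inc}}

We use natural logarithms, which does not affect~\eqref{eq:inc}. Fix $y>0$, and write $\ell=\ell_y$ and $\rho_t=\cN_t(\rho)$.

Let $\cH_K$ be the finite-dimensional space of states with at most $K$ photons in total. We may assume that $\rho$ is supported on some $\cH_K$ and is positive definite there. To see this, project a general $\rho$ onto $\cH_K$, normalize it, and mix in the maximally mixed state of $\cH_K$ with weight $1/K$. As $K\to\infty$, these states converge to $\rho$ in trace norm and have bounded energy. Entropy is continuous on energy-bounded sets of $n$-mode states~\cite{W16}, so each $\Delta(t)$ converges.

Under this assumption, $\rho_t$ is supported on $\cH_K$. It is positive definite there for $t>0$, since $t^{\hat N/2}$ is a Kraus operator of $\cN_t$. Hence $D(t)$ is continuous on $[0,1]$ and smooth on $(0,1]$. By~\eqref{eq:D}, it suffices to prove~\eqref{eq:inc} with $D$ in place of $\Delta$.

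\medskip
\textit{The derivative of the relative entropy}---For $0<t\leq1$, $0<u<1$, and a bounded operator $Z$, define
\begin{equation}
q_{t,u}(Z)=(1-u)\Tr[\rho_tZ^\dagger Z]+u\Tr[\rho_tZZ^\dagger].
\end{equation}
With the finite-rank operators $\delta_j=(y+1)\hat a_j\rho-y\rho\hat a_j$, put
\begin{equation}
G_t(u)=\sum_{j=1}^n\ \sup_{Z\text{ bounded}}\Big\{2\re\Tr[Z^\dagger\cN_t(\delta_j)]-q_{t,u}(Z)\Big\}.\label{eq:G}
\end{equation}

\begin{lemma}\label{lem:derivative}
For $0<t\leq1$,
\begin{equation}
D'(t)=\int_0^1\frac{u}{(ty+u)^2}\,G_t(u)\,du,\qquad \ell'(t)=\int_0^1\frac{u}{(ty+u)^2}\,du.\label{eq:derivative}
\end{equation}
\end{lemma}

\begin{proof}
Put $x=ty$. Both sides of the second identity equal $\ln(1+1/x)-1/(1+x)$.

For an operator $Y$ with finite photon-number support, the beamsplitter relations give
\[
\hat a_j\cN_t(Y)=\sqrt t\,\cN_t(\hat a_jY),\qquad [\hat a_j,\cN_t(Y)]=t^{-1/2}\cN_t([\hat a_j,Y]).
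\]
Since $\delta_j=\hat a_j\rho+y[\hat a_j,\rho]$, it follows that
\begin{equation}
\sqrt t\,\cN_t(\delta_j)=(x+1)\hat a_j\rho_t-x\rho_t\hat a_j.\label{eq:intertwine}
\end{equation}

Choose an eigenbasis $\{|i\rangle\}$ of $\rho_t$ on $\cH_{K+1}$, with eigenvalues $p_i$, and let $c_{ii'}=\sum_j|\langle i'|\hat a_j|i\rangle|^2$. Each $\hat a_j$ maps $\cH_{K+1}$ into $\cH_K$, so $c_{ii'}\neq0$ implies $p_{i'}>0$. The sums below run over such pairs, with $p\ln(p'/p)=0$ at $p=0$. We have
\begin{equation}
\sum c_{ii'}p_i=t\Tr[\hat N\rho],\qquad\sum c_{ii'}(p_{i'}-p_i)=n .\label{eq:sums}
\end{equation}
The master equation $t\,d\rho_t/dt=\frac12\{\hat N,\rho_t\}-\sum_j\hat a_j\rho_t\hat a_j^\dagger$ gives
\begin{equation}
t\frac{d}{dt}H(\rho_t)=\sum c_{ii'}\,p_i\ln\frac{p_{i'}}{p_i}.\label{eq:Hprime}
\end{equation}
Maximizing~\eqref{eq:G} entry by entry and using~\eqref{eq:intertwine}, we find
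\begin{equation}
t\,G_t(u)=\sum c_{ii'}\frac{[(x+1)p_i-xp_{i'}]^2}{(1-u)p_i+up_{i'}}.
\end{equation}

For $p\geq0$ and $p'>0$, write $(x+1)p-xp'=[(1-u)p+up']-(x+u)(p'-p)$. Expanding the square and integrating yields
\begin{equation}
\int_0^1\frac{u}{(x+u)^2}\,\frac{[(x+1)p-xp']^2}{(1-u)p+up'}\,du=p\,\ell'(t)+(p'-p)\frac{x}{1+x}-p\ln\frac{p'}{p}.
\end{equation}
By~\eqref{eq:sums} and~\eqref{eq:Hprime}, the first integral in~\eqref{eq:derivative} therefore equals
\[
\Tr[\hat N\rho]\,\ell'(t)+\frac{ny}{1+ty}-\frac{d}{dt}H(\rho_t).
\]
This is the derivative of $D(t)=\Tr[\hat N\rho]\,\ell(t)+n\ln(1+ty)-H(\rho_t)$.
\end{proof}

\medskip
\textit{Expanding in the vacuum port}---Let $\cA_t$ be the space of operators $\cN_t^\dagger(Z)$ with $Z$ bounded. It is closed under adjoints, and $\cA_s\subseteq\cA_t$ for $s\leq t$. Put $\cA=\bigcup_{0<t<1}\cA_t$ and
\begin{equation}
\zeta_t=\frac{1-t}{t},\qquad\text{so that}\qquad\zeta_t\zeta_{1-t}=1\quad(0<t<1).
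\end{equation}
We use the convention $0^0=1$. For a bilinear form $\sL$, we abbreviate $\sL(X,X)$ to $\sL(X)$.

\begin{lemma}\label{lem:expansion}
There are real, symmetric, positive semidefinite bilinear forms $\sL_m$ and $\sR_m$ on $\cA$, for $m\geq0$, with the following properties. If $0<t\leq1$, $Z$ is bounded, and $X=\cN_t^\dagger(Z)\in\cA$, then
\begin{equation}
q_{t,u}(Z)=\sum_{m\geq0}\zeta_t^m\big[(1-u)\sL_m(X)+u\sR_m(X)\big].\label{eq:expansion}
\end{equation}
If $0<t<1$, $X\in\cA_t$, and $X'\in\cA_{1-t}$, then
\begin{equation}
\sum_{m\geq0}(-1)^m\big[\sR_m(X,X')-\sL_m(X,X')\big]=0.\label{eq:commute}
\end{equation}
All of these series converge absolutely.
\end{lemma}

\begin{proof}
For $\alpha\in\mathbb C^n$, let $e_\alpha=\sum_k\alpha^k|k\rangle/\sqrt{k!}$ be the unnormalized coherent state, where $k$ is a multi-index. A bounded operator $X$ is determined by its normal symbol
\[
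\sigma_X(\bar\alpha',\alpha)=e^{-\bar\alpha'\cdot\alpha}\langle e_{\alpha'},Xe_\alpha\rangle,
\]
which is an entire function. Dilate the channel by the beamsplitter unitary
\[
U_t(e_\alpha\otimes e_\beta)=e_{\sqrt t\alpha+\sqrt{1-t}\beta}\otimes e_{\sqrt{1-t}\alpha-\sqrt t\beta}.
\]
With the second input in the vacuum, its two outputs realize $\cN_t$ and $\cN_{1-t}$.

Let $X=\cN_t^\dagger(Z)$ and $X'=\cN_{1-t}^\dagger(Z')$, with $0<t<1$. Then $\sigma_X(\bar\alpha',\alpha)=\sigma_Z(\sqrt t\bar\alpha',\sqrt t\alpha)$, and likewise for $X'$ with $1-t$ in place of $t$. The formula for $U_t$ gives
\begin{align*}
\langle e_{\alpha'}\otimes e_\beta,\,U_t^\dagger(Z\otimes I)U_t\,e_\alpha\otimes e_0\rangle&=e^{\bar\alpha'\cdot\alpha}\,\sigma_X\big(\bar\alpha'+\sqrt{\zeta_t}\,\bar\beta,\alpha\big),\\
\langle e_{\alpha'}\otimes e_\beta,\,U_t^\dagger(I\otimes Z')U_t\,e_\alpha\otimes e_0\rangle&=e^{\bar\alpha'\cdot\alpha}\,\sigma_{X'}\big(\bar\alpha'-\sqrt{\zeta_{1-t}}\,\bar\beta,\alpha\big).
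\end{align*}
Compare the Taylor coefficients in $\bar\beta$. Taking matrix elements on the second input only, we obtain
\begin{equation}
\langle k|U_t^\dagger(Z\otimes I)U_t|0\rangle=\zeta_t^{|k|/2}X_k,\qquad
\langle k|U_t^\dagger(I\otimes Z')U_t|0\rangle=(-1)^{|k|}\zeta_{1-t}^{|k|/2}X'_k,\label{eq:components}
\end{equation}
where $X_k$ is the operator with symbol $\partial_{\bar\alpha'}^k\sigma_X/\sqrt{k!}$. By~\eqref{eq:components}, $X_k$ is bounded. By its symbol, it is linear in $X$ and does not depend on the choice of $t$ or $Z$. Also $X_0=X$. We can therefore define, on all of $\cA$,
\[
\sL_m(X,X')=\re\sum_{|k|=m}\Tr[\rho X_k^\dagger X_k'],\qquad \sR_m(X,X')=\sL_m(X^\dagger,X'^\dagger).
\]

Insert the resolution $\sum_k|k\rangle\langle k|$ of the identity on the second input. This gives $\Tr[\rho_tZ^\dagger Z]=\sum_m\zeta_t^m\sL_m(X)$, which is also true at $t=1$. Applying the same identity to $Z^\dagger$ proves~\eqref{eq:expansion}.

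Next let $\omega=U_t(\rho\otimes|0\rangle\langle0|)U_t^\dagger$. The same insertion, together with $\zeta_t\zeta_{1-t}=1$, gives
\[
\re\Tr[\omega\,(Z^\dagger\otimes Z')]=\sum_m(-1)^m\sL_m(X,X'),\qquad
\re\Tr[\omega\,(Z\otimes Z'^\dagger)]=\sum_m(-1)^m\sR_m(X,X').
\]
The two traces are complex conjugates, which proves~\eqref{eq:commute}. Absolute convergence follows from
\[
2|\sL_m(X,X')|\leq\zeta_t^m\sL_m(X)+\zeta_{1-t}^m\sL_m(X')
\]
and the corresponding bound for $\sR_m$.
\end{proof}

If $s\leq1/2$, then $\cA_s\subseteq\cA_{1-s}$. Thus~\eqref{eq:commute} applies with both arguments equal to the same element of $\cA_s$.

\medskip
\textit{Comparing different metrics}---The next lemma is the central estimate.

\begin{lemma}\label{lem:compare}
Let $0<s\leq1/2$ and $u,u',v\in(0,1)$.

(a) If $s\leq r\leq1$, $u\leq v$, and $u/s\geq v/r$, then $G_s(u)\leq G_r(v)$.

(b) Let $t=1-s$. If $t\leq r\leq1$, $u'\leq u\leq v$, $u/t\geq v/r$, and $u'/s\geq v/r$, then
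\[
G_t(u)+G_s(u')\leq2G_r(v).
\]
\end{lemma}

\begin{proof}
Put $d=v-u\geq0$.

(a) Given a bounded $Z$, let $W=\cN_{s/r}^\dagger(Z)$ and $X=\cN_s^\dagger(Z)=\cN_r^\dagger(W)$. The linear term in~\eqref{eq:G} is the same for $Z$ at $s$ as for $W$ at $r$. It therefore suffices to show that $q_{r,v}(W)\leq q_{s,u}(Z)$.

Expand $q_{s,u}(Z)-q_{r,v}(W)$ by~\eqref{eq:expansion}, and add $d$ times the vanishing sum~\eqref{eq:commute} for the pair $(X,X)$. The coefficients of $\sR_m(X)$ and $\sL_m(X)$ are then, respectively,
\[
u\zeta_s^m-v\zeta_r^m+(-1)^md\qquad\text{and}\qquad(1-v)(\zeta_s^m-\zeta_r^m)+d\,[\zeta_s^m-(-1)^m].
\]
Both vanish at $m=0$. Since $\zeta_s\geq\max\{1,\zeta_r\}$, the second is always nonnegative. For $m\geq1$, the first is at least
\[
\zeta_s^{m-1}(u\zeta_s-v\zeta_r-d)=\zeta_s^{m-1}(u/s-v/r)\geq0.
\]

(b) Given bounded $Z$ and $Z'$, let
\[
X=\cN_t^\dagger(Z),\qquad X'=\cN_s^\dagger(Z'),\qquad W=\tfrac12\big[\cN_{t/r}^\dagger(Z)+\cN_{s/r}^\dagger(Z')\big].
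\]
Then $\cN_r^\dagger(W)=(X+X')/2$. The linear term in~\eqref{eq:G} for $W$ is thus the average of those for $Z$ and $Z'$. It suffices to show that
\[
\Xi=2q_{t,u}(Z)+2q_{s,u'}(Z')-4q_{r,v}(W)\geq0.
\]

Write $\zeta=\zeta_t$, $\xi=\zeta_r$, and $b=u-u'\geq0$. Then $0\leq\xi\leq\zeta\leq1$ and $\zeta_s=1/\zeta$. Expand $\Xi$ by~\eqref{eq:expansion}. Add $4d$ times~\eqref{eq:commute} for the pair $(X,X')$, and $2b$ times~\eqref{eq:commute} for the pair $(X',X')$. The result is
\[
\Xi=\sum_{m\geq0}\big(\Tr[A_m\Gamma^{\sR}_m]+\Tr[B_m\Gamma^{\sL}_m]\big),
\]
where $\Gamma_m^{\sR}$ and $\Gamma_m^{\sL}$ are the $2\times2$ Gram matrices of $(X,X')$ under $\sR_m$ and $\sL_m$, and
\begin{align*}
A_m&=\begin{pmatrix}2u\zeta^m-v\xi^m&-v\xi^m+2(-1)^md\\-v\xi^m+2(-1)^md&2u'\zeta^{-m}-v\xi^m+2(-1)^mb\end{pmatrix},\\
B_m&=(1-v)\begin{pmatrix}2\zeta^m-\xi^m&-\xi^m\\-\xi^m&2\zeta^{-m}-\xi^m\end{pmatrix}
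+2d\begin{pmatrix}\zeta^m&-(-1)^m\\-(-1)^m&\zeta^{-m}\end{pmatrix}
+2b\begin{pmatrix}0&0\\0&\zeta^{-m}-(-1)^m\end{pmatrix}.
\end{align*}
The Gram matrices are positive semidefinite, so it remains to show the same for $A_m$ and $B_m$.

Each of the three terms of $B_m$ is positive semidefinite, because $\xi^m\leq\zeta^m\leq1\leq\zeta^{-m}$. For $m=0$,
\[
A_0=(2u-v)\begin{pmatrix}1&-1\\-1&1\end{pmatrix},
\]
and $2u\geq2vt/r\geq v$.

For $m\geq1$, put $c=v\xi+2d\geq0$. The hypotheses $u/t\geq v/r$ and $u'/s\geq v/r$ read $u(1+\zeta)\geq v(1+\xi)$ and $u'(1+1/\zeta)\geq v(1+\xi)$. They imply, respectively,
\[
2u\zeta-v\xi\geq c,\qquad 2u'/\zeta-v\xi-2b\geq c.
\]
Consequently,
\begin{align*}
(A_m)_{11}&\geq\zeta^{m-1}(2u\zeta-v\xi)\geq\zeta^{m-1}c,\\
(A_m)_{22}&\geq\zeta^{1-m}(2u'/\zeta-v\xi-2b)\geq\zeta^{1-m}c,\\
|(A_m)_{12}|&\leq v\xi^m+2d\leq c.
\end{align*}
The diagonal entries and the determinant of $A_m$ are nonnegative, so $\Xi\geq0$.
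\end{proof}

\medskip
\textit{Integrating the comparison}---By Lemma~\ref{lem:derivative}, the function $u/[(ty+u)^2\ell'(t)]$ is a probability density on $(0,1)$. Let $u_t(p)$, for $0<p<1$, be its quantile function. Then
\begin{equation}
\gamma(t):=\frac{D'(t)}{\ell'(t)}=\int_0^1G_t(u_t(p))\,dp.\label{eq:gamma}
\end{equation}
For $0<s\leq t\leq1$, we claim that
\begin{equation}
u_s(p)\leq u_t(p),\qquad \frac{u_s(p)}{s}\geq\frac{u_t(p)}{t}.\label{eq:quantiles}
\end{equation}
The ratio of the density at $t$ to that at $s$ is proportional to $(sy+u)^2/(ty+u)^2$, which is nondecreasing in $u$. This proves the first inequality. For the second, the substitution $u=tw$ gives
\[
\int_0^{u_t(p)/t}\frac{w\,dw}{(y+w)^2}=p\,\ell'(t),\qquad\ell'(t)=\int_0^{1/t}\frac{w\,dw}{(y+w)^2}.
\]
Thus $\ell'(t)$ decreases with $t$, and so does $u_t(p)/t$.

The inequalities~\eqref{eq:quantiles} supply the hypotheses of Lemma~\ref{lem:compare} at each $p$. Integrating over $p$ gives
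\begin{align}
\gamma(s)&\leq\gamma(r)&&(0<s\leq1/2,\ s\leq r\leq1),\label{eq:single}\\
\gamma(t)+\gamma(1-t)&\leq2\gamma(r)&&(1/2\leq t<1,\ t\leq r\leq1).\label{eq:pair}
\end{align}

Now fix $r\in[t_3,t_4]$ and put $f(t)=\ell'(t)[\gamma(t)-\gamma(r)]$. By~\eqref{eq:single}, $f(t)\leq0$ for $0<t\leq\min\{t_2,1/2\}$. For $1/2\leq t\leq t_2$, both~\eqref{eq:single} and~\eqref{eq:pair} apply, and
\[
f(t)+f(1-t)=\ell'(t)\big[\gamma(t)+\gamma(1-t)-2\gamma(r)\big]+\big[\ell'(1-t)-\ell'(t)\big]\big[\gamma(1-t)-\gamma(r)\big]\leq0.
\]
Because $t_1\leq1-t_2$, the interval $[t_1,t_2]$ contains $1-t$ whenever it contains a point $t>1/2$. It follows that $\int_{t_1}^{t_2}f(t)\,dt\leq0$. The integral converges when $t_1=0$, since $D$ and $\ell$ are monotone and continuous on $[0,1]$. We have shown that
\[
\frac{D(t_2)-D(t_1)}{\ell(t_2)-\ell(t_1)}\leq\gamma(r)=\frac{D'(r)}{\ell'(r)}\qquad\text{for every }r\in[t_3,t_4].
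\]
Multiplying by $\ell'(r)$ and integrating over $[t_3,t_4]$ gives~\eqref{eq:inc} for $D$, and hence for $\Delta$. This proves Theorem~\ref{thm:inc}.\hfill$\square$

\end{document}
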